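\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gain}{\mathsf{g}}

\title{The Rate--Delay Law of\\ Decentralized Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $K$ networked agents test a hypothesis from streaming data, each of them lags behind the centralized classifier by at least a weighted average of its distances from the other agents. This recently discovered limit is attained by relaying all likelihoods separately. We determine how closely it can be approached, in the worst case over networks and decision problems, when each link carries only $R$ bits per round. For $\log_2K\le R\le K$, the smallest additional delay is $\sqrt{K/R}$ over undirected networks and $K/R$ over directed networks, up to factors $K^{o(1)}$. Thus, staying near the limit requires almost the full rate of separate relaying, even when no agent has more than three neighbors. At low rates we find the exact constant. Over any undirected network, one bit per link gives at most twice the limit on the average delay, apart from a logarithmic term, and no rate $K^{o(1)}$ can guarantee a factor smaller than two. In the worst case, therefore, limited communication \emph{squares} the error probability loss due to decentralization. The converses hold against all strategies, with arbitrary coding, memory, and shared randomness, and are proved on Gaussian problems with weak signals. For strategies that exchange $R$ linear combinations of log likelihood ratios, they hold at every signal strength.
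\end{abstract}

\begin{IEEEkeywords}
Social learning, learning delay, communication constraints, rate/distortion, exact asymptotics.
\end{IEEEkeywords}

\section{Introduction and Related Work}
In decentralized decision-making, or \emph{social learning}, $K$ agents observe private data streams and talk to their neighbors over a graph. Each of them must decide which hypothesis generates the data~\cite{Book,Lalitha,Nedic}. With suitable weights, geometric pooling of the beliefs gives every agent the error exponent of the centralized classifier~\cite{Book,HuangWang}. The exponent, however, conceals a constant factor in the error probability. This factor was bounded in~\cite{HuangWang} and evaluated for Gaussian data in~\cite{Scala}.

Carpentiero, Scala, Matta, and Sayed~\cite{Limit} proved that part of this factor is unavoidable. Under any strategy, the error probability of agent $k$ trails the centralized one by at least $T_k^\star$ rounds, where $T_k^\star$ is an average of the distances to $k$, weighted by the informativeness of the agents. They attained the limit by relaying the likelihoods of all agents separately, which takes up to $K$ numbers per link and per round. They also showed that traditional social learning, which sends a single belief, misses the limit. They asked for the best performance at every communication budget, and identified this \emph{rate/distortion curve} as the hardest goal suggested by their analysis.

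We determine the curve in the minimax sense. Let each link carry $R$ bits per round, and measure distortion by the learning delay in excess of the limit.
\begin{itemize}
\item \emph{The rate--delay law.} For $\log_2K\le R\le K$, the smallest excess delay that can be guaranteed is $\sqrt{K/R}$ over undirected networks and $K/R$ over directed networks, up to factors $K^{o(1)}$. The undirected bound is already met by networks of maximum degree three.
\item \emph{The factor two.} Over any undirected network, one bit per link achieves at most twice the limit on the average delay, plus $O(\ln K)$. The constant two cannot be lowered at any rate $K^{o(1)}$.
\end{itemize}
These statements concern the worst network and the worst decision problem; we do not compute the curve of each individual graph. For unrestricted strategies, the hard problems are Gaussian, with signals weak enough that the loss factor of~\cite{Limit} is at most a small power of $K$. For linear strategies, which include traditional social learning, the signal strength is arbitrary.

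Earlier studies of quantized decentralized detection concern consistency, the decay rate of the beliefs, or error exponents~\cite{Mitra,ZhuChen,Inan}, and quantization is examined numerically in~\cite{Lalitha,HuangWang}. These criteria cannot reveal the tradeoff considered here, since a finite delay does not change the exponent. In the consensus literature, it is known that linear iterations cannot always average in as many steps as the graph diameter~\cite{Hendrickx}. We know of no earlier converse that forces an excess delay growing with the network size for all rate-limited strategies.

The converses are our main contribution. The difficulty is that any \emph{single} agent can be brought within $O(\ln K)$ rounds of its limit with one bit per link, by adding log likelihood ratios along a tree directed toward it. Cut bounds that treat the receivers one at a time, which are exact for broadcasting~\cite{Emdin}, are therefore insufficient. Our obstruction is that many receivers need many different sums, and each must avoid counting the same observation twice. The hard networks encode set intersections in the distances across a narrow cut. This device comes from lower bounds on the distributed computation of the diameter~\cite{Frischknecht,Abboud}, although there the graph is unknown to the agents, whereas here it is known. We combine it with the principle that a short message is sensitive to few perturbations of its source~\cite{Shamir,Barnes}, and with an approximation problem in the spirit of approximate inclusion--exclusion~\cite{LinialNisan}.

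The matching strategies are assembled from known tools: aggregation over trees~\cite{Vogels,Dissler}, bit-serial addition (see, e.g.,~\cite{Ghaffari}), clustering around a small dominating set~\cite{KuttenPeleg}, and scheduling by random offsets~\cite{LMR}. The factor two for the average distance over a shortest-path tree goes back to~\cite{Wong}.

The model is introduced in Sec.~\ref{sec:model}, and the main results are in Sec.~\ref{sec:perf}. Linear strategies are treated in Sec.~\ref{sec:linear}, while Sec.~\ref{sec:example} illustrates the mechanism behind the converses. The technical results are collected in the appendices.

\section{Basic Quantities and Notation}
\label{sec:model}

\subsection{Inference Problem}
The agents form the set $\cK=\{1,\ldots,K\}$. The hypothesis $\theta\in\{+1,-1\}$ has positive prior probabilities, and $\gamma$ is the logarithm of the prior odds in favor of $+1$. At round $t\ge1$, agent $k$ observes $\bm{x}_{k,t}$, with probability density function (pdf) $\ell_k(\cdot|\theta)$. Given $\theta$, the observations are independent across agents and rounds. Bold symbols denote random quantities, and the subscripts $\pm$ on $\Prob$ and $\E$ indicate the true hypothesis. The log likelihood ratio (LLR) and its log moment generating function are
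\begin{equation}
\bm{\lambda}_{k,t}\triangleq\ln\frac{\ell_k(\bm{x}_{k,t}|+1)}{\ell_k(\bm{x}_{k,t}|-1)},
\qquad
\Lambda_k(s)\triangleq\ln\E_+e^{s\bm{\lambda}_{k,t}}.
\end{equation}
Our first assumption is the setting of~\cite{Limit}, specialized to two hypotheses.

\begin{assumption}[\textbf{Likelihoods}]
\label{as:like}
For each $k$, the two likelihoods have the same support and $\Lambda_k$ is finite on $\mathbb{R}$. Either $\bm{\lambda}_{k,t}=0$ almost surely or, under both hypotheses, $\bm{\lambda}_{k,t}$ has a pdf whose characteristic function decays at least polynomially. The second case occurs for at least one agent.\hfill$\square$
\end{assumption}

The function $\Lambda=\sum_k\Lambda_k$ is strictly convex and vanishes at $-1$ and $0$, so it has a unique minimizer $s_0\in(-1,0)$. We set
\begin{equation}
\cE_k\triangleq-\Lambda_k(s_0)\ge0,\qquad \cE\triangleq\sum_{k=1}^K\cE_k>0,\qquad q_k\triangleq\frac{\cE_k}{\cE}.
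\end{equation}
Here $\cE$ is the centralized error exponent, and $q_k$ is the share of it due to agent $k$. To represent LLRs with $O(\ln K)$ bits, we exclude extreme scales.

\begin{assumption}[\textbf{Dynamic range}]
\label{as:range}
We have $\cE\ge K^{-2}$, and $\Lambda_k(s_0\pm1)-\Lambda_k(s_0)\le K^2$ for all $k$.\hfill$\square$
\end{assumption}

This holds for all large $K$ when, for example, the agents draw their models from a fixed finite list.

The converses use the equally informed example of~\cite{Limit}, which we call \emph{the Gaussian problem}. The prior is uniform, and $\bm{x}_{k,t}$ is Gaussian with mean $\theta a$ and unit variance, for some $a>0$. In this case
\begin{equation}
\Lambda_k(s)=2a^2s(1+s),\qquad s_0=-\frac12,\qquad \cE=\frac{Ka^2}{2},\qquad q_k=\frac1K.
\label{eq:gauss}
\end{equation}

\subsection{Network Model and Rate Constraint}
The agents are the vertices of a directed graph. The graph is \emph{undirected} if every link can be used in both directions. Let $h_{jk}$ be the number of hops on a shortest path from $j$ to $k$, with $h_{kk}=0$. As in~\cite{Limit}, the \emph{distance} is $d_{jk}\triangleq\max\{h_{jk}-1,0\}$.

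\begin{assumption}[\textbf{Connectivity}]
\label{as:conn}
All distances are finite.\hfill$\square$
\end{assumption}

\begin{definition}[\textbf{Strategy of rate $R$}]
\label{def:strategy}
At round $t$, each agent collects its observation and then sends $R$ bits over each outgoing link. These bits may differ from link to link. They are arbitrary functions of the observations of the agent up to round $t$, of the bits that it received before round $t$, and of a shared random seed independent of the hypothesis and the data. Each agent then makes a decision, using in addition the bits received at round $t$.\hfill$\square$
\end{definition}

The functions may depend on $t$, on the graph, and on all the likelihoods. Memory and computation are unrestricted. By induction on the rounds, the decision of agent $k$ at round $t$ can depend on $\bm{x}_{j,\tau}$ only if $\tau\le t-d_{jk}$.

\section{Rate-Constrained Performance}
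\label{sec:perf}

\subsection{Definition of some useful quantities}

\noindent\emph{Loss and learning delay.}
Let $p_{k,t}$ be the error probability of agent $k$ at round $t$ under a given strategy. Let $p_t^{\mathrm{cen}}$ be that of the maximum a posteriori probability (MAP) rule applied to all observations up to round $t$. The loss and the learning delay of agent $k$ are
\begin{equation}
\mathscr{L}_k\triangleq\limsup_{t\to\infty}\frac{p_{k,t}}{p_t^{\mathrm{cen}}},
\qquad
T_k\triangleq\frac{\ln\mathscr{L}_k}{\cE}.
\end{equation}

\vspace*{5pt}
\noindent\emph{Fundamental limit.}
It is proved in~\cite[Thm.~1, Cors.~1 and~2]{Limit} that every strategy satisfies
\begin{equation}
T_k\ge T_k^\star\triangleq\sum_{j=1}^Kq_j\,d_{jk},
\label{eq:limit}
\end{equation}
and that equality is possible when communication is unrestricted.

\vspace*{5pt}
\noindent\emph{Network averages.}
We write
\begin{equation}
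\bar T\triangleq\sum_{k=1}^Kq_kT_k,\qquad
\bar T^\star\triangleq\sum_{k=1}^Kq_kT_k^\star,\qquad
\mathscr{L}\triangleq e^{\cE\bar T},\qquad
\mathscr{L}^\star\triangleq e^{\cE\bar T^\star}.
\end{equation}
Thus $\mathscr{L}$ is the weighted geometric mean of the losses, and $\mathscr{L}^\star$ is its value at the fundamental limit. In the Gaussian problem $\bar T^\star$ depends only on the graph. When it is positive, any value $\mathscr{L}^\star>1$ can be obtained by choosing $a$.

\vspace*{5pt}
\noindent\emph{Minimax excess delay.}
We define
\begin{equation}
\mathsf{X}_{\mathrm{dir}}(K,R)\triangleq\sup\,\inf\,\max_{k\in\cK}\,(T_k-T_k^\star),
\label{eq:minimax}
\end{equation}
where the supremum is over graphs and problems with $K$ agents that satisfy Assumptions~\ref{as:like}--\ref{as:conn}, and the infimum is over strategies of rate $R$. Restricting the supremum to undirected graphs gives $\mathsf{X}_{\mathrm{und}}(K,R)$.

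\subsection{Main results}

\begin{theorem}[\textbf{Achievable delays}]
\label{th:ach}
Let Assumptions~\ref{as:like}--\ref{as:conn} hold, and let $K$ exceed an absolute constant. Each of the following guarantees is met by a deterministic strategy of rate $R$, with absolute implied constants.
\begin{itemize}
\item[$i)$] If $\log_2K\le R\le K$, then $T_k\le T_k^\star+O\big((K\ln K)/R\big)$ for all $k$.
\item[$ii)$] If, in addition, the graph is undirected, then $T_k\le T_k^\star+O\big(\sqrt{(K\ln K)/R}\,\big)$ for all $k$.
\item[$iii)$] If the graph is undirected and $R=1$, then $\bar T\le2\bar T^\star+O(\ln K)$, and $T_k\le3T_k^\star+O(\ln K)$ for all $k$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Sec.~\ref{sec:ach}.
\end{IEEEproof}

\begin{theorem}[\textbf{Converse at sublinear rates}]
\label{th:conv}
For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $K$ and all integers $R\ge1$ and $L\ge(\ln K)^2$. If $RL^2\le K^{1-\epsilon}$, there is a connected undirected graph with $K$ agents, maximum degree three, and $L/5\le\bar T^\star\le7L$, over which every strategy of rate $R$ satisfies
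\begin{equation}
\bar T\ge\bar T^\star+cL
\end{equation}
in every Gaussian problem with $2\le\mathscr{L}^\star\le K^c$. Under the weaker condition $RL\le K^{1-\epsilon}$, the same holds for a strongly connected directed graph, without the degree bound.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:net} in Appendix~\ref{app:net} builds a hard network from a combinatorial design, and Lemma~\ref{lem:design1} in Appendix~\ref{app:design} supplies the design. It remains to choose the parameters.

Fix an integer $r\ge2$ with $2/(r+1)\le\epsilon/2$. Let $K'=K/L$ in the undirected case and $K'=K$ in the directed case. In both cases $\sqrt K\le K'\le K$ and $RL\le K'K^{-\epsilon}$. By Bertrand's postulate, there is a prime $Q$ between $\frac12(K')^{1/(2r+2)}$ and $(K')^{1/(2r+2)}$. The design of Lemma~\ref{lem:design1} has $\nu\le1$, $\gain\ge r^{-r}/16$, and
\begin{equation}
D|\Gamma|=Q^{2r+1}\le2K'K^{-1/(4r+4)},\qquad
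|\cH|RL\varrho=O\Big(\frac{RL\,Q^4}{K'}\Big)=O(K^{-\epsilon/2}).
\end{equation}
Also, $L\le K^{1-\epsilon}$. Hence Theorem~\ref{th:net} applies for large $K$, with $\epsilon_0=1/(8r+8)$, $\nu_0=1$, and $C=2$. In both cases it yields $\bar T-\bar T^\star\ge(r^{-r}/64-o(1))L$.
\end{IEEEproof}

\begin{theorem}[\textbf{Converse at low rates}]
\label{th:two}
For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $K$. There is a connected undirected graph with $K$ agents, maximum degree three, and $\bar T^\star\ge(\ln K)^2$, over which every strategy of rate $R\le K^c$ satisfies
\begin{equation}
\bar T\ge(2-\epsilon)\,\bar T^\star,\qquad\textnormal{that is,}\qquad\mathscr{L}\ge(\mathscr{L}^\star)^{2-\epsilon},
\end{equation}
in every Gaussian problem with $2\le\mathscr{L}^\star\le K^c$.
\end{theorem}
\begin{IEEEproof}
Fix $\epsilon'\in(0,1)$ and an integer $C\ge2$. Let $\nu_0$ and $C_0$ be the constants that Lemma~\ref{lem:design2} in Appendix~\ref{app:design} associates with $\epsilon'$. Take its design for a prime $Q$ between $\frac12K^{1/(2C_0)}$ and $K^{1/(2C_0)}$, and let $L=5\lceil(\ln K)^2\rceil$. For $R\le K^{1/(8C_0)}$ and large $K$,
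\begin{equation}
D|\Gamma|L\le K^{3/4},\qquad|\cH|RL\varrho\le\frac{RL}{Q}\le K^{-1/(4C_0)}.
\end{equation}
Part $i)$ of Theorem~\ref{th:net}, with $\epsilon_0=1/(4C_0)$ and $\gain\ge1-\epsilon'$, gives $\bar T^\star\ge(\ln K)^2$ and
\begin{equation}
\frac{\bar T}{\bar T^\star}\ge1+\Big(1-\frac1C\Big)\frac{1-\epsilon'}{1+\epsilon'}-o(1).
\end{equation}
The claim follows by taking $\epsilon'$ small and $C$ large.
\end{IEEEproof}

In the two converses, the Gaussian problem with $\mathscr{L}^\star=2$ has $(\ln2)/K\le\cE\le1$ for large $K$. By~\eqref{eq:gauss}, it satisfies Assumption~\ref{as:range}. The upper and lower bounds can therefore be combined.

\begin{corollary}[\textbf{Rate--delay law}]
\label{cor:law}
Uniformly over $\log_2K\le R\le K$, as $K\to\infty$,
\begin{equation}
1+\mathsf{X}_{\mathrm{und}}(K,R)=K^{o(1)}\sqrt{\frac KR},
\qquad
1+\mathsf{X}_{\mathrm{dir}}(K,R)=K^{o(1)}\,\frac KR.
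\end{equation}
The same holds if the maximum over $k$ in~\eqref{eq:minimax} is replaced by $\bar T-\bar T^\star$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:ach} gives the upper bounds for the maximum, hence also for the average. For the lower bounds, fix $\epsilon\in(0,1)$ and let $X$ stand for $\sqrt{K/R}$ or $K/R$, according to the case. If $X\le K^\epsilon$, the left-hand side is trivially at least $K^{-\epsilon}X$. Otherwise, apply Theorem~\ref{th:conv} with $\epsilon/2$ in place of $\epsilon$ and $L=\lfloor K^{-\epsilon/2}X\rfloor$. For large $K$, it gives $\bar T-\bar T^\star\ge cL\ge K^{-\epsilon}X$.
\end{IEEEproof}

\begin{corollary}[\textbf{The price of low rates is exactly two}]
\label{cor:two}
Let $1\le R_K\le K^{o(1)}$. Then
\begin{equation}
\lim_{K\to\infty}\ \sup\,\inf\,\frac{\bar T}{\bar T^\star}=2,
\end{equation}
where the supremum is over undirected graphs and problems that satisfy Assumptions~\ref{as:like}--\ref{as:conn} and $\bar T^\star\ge(\ln K)^2$, and the infimum is over strategies of rate $R_K$.
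\end{corollary}
\begin{IEEEproof}
Combine part $iii)$ of Theorem~\ref{th:ach} with Theorem~\ref{th:two}.
\end{IEEEproof}

By Corollary~\ref{cor:law}, staying within $K^{o(1)}$ rounds of the fundamental limit over every network takes $K^{1-o(1)}$ bits per link. The cost of the relaying scheme of~\cite{Limit} is thus essentially unavoidable. Corollary~\ref{cor:two} describes the other end of the curve. In terms of the worst-case ratio, a polylogarithmic number of bits per link is worth no more than a single bit.

\subsection{Achievability}
\label{sec:ach}
We now prove Theorem~\ref{th:ach}. The three strategies have the same structure. Each agent needs its own likelihoods, the prior, and a schedule that depends on the graph. In part $iii)$, the schedule also depends on the weights $q_j$.

\vspace*{5pt}
\noindent\emph{Quantization.}
Let $\bm{S}_{j,t}\triangleq\sum_{\tau=1}^t\bm{\lambda}_{j,\tau}$. Agent $j$ keeps an integer $\bm{J}_{j,t}$, with $\bm{J}_{j,t}=0$ for $t\le0$. At round $t$, it moves this integer as close as possible to $\lfloor K^3\bm{S}_{j,t}\rfloor$, subject to
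\begin{equation}
|\bm{J}_{j,t}-\bm{J}_{j,t-1}|\le4K^5.
\label{eq:slew}
\end{equation}
The network only adds these integers, so no further error is introduced along the way.

Choose a set $\mathcal{Z}$ of \emph{centers} and a forest of shortest paths that leads each agent $j$ to a nearest center $z(j)$, at $\rho_j$ hops. Fix a word length $w=\lceil8\log_2K\rceil+4$ and a frame length $F\le K^2$. The word of center $z$ in frame $i$ is
\begin{equation}
\bm{V}_{z,i}\triangleq\sum_{j:\,z(j)=z}\bm{J}_{j,\,iF-\rho_j}.
\end{equation}
By~\eqref{eq:slew}, consecutive words differ by at most $4K^8<2^{w-1}$. Since $\bm{V}_{z,0}=0$, the words can be recovered from their residues modulo $2^w$.

\vspace*{5pt}
\noindent\emph{Collection.}
Suppose that $r$ bits per link are reserved for this task, and that $F\ge\lceil w/r\rceil$. Agent $j$ writes the part of $\bm{V}_{z(j),i}$ due to its subtree, modulo $2^w$, in base $2^r$. It sends digit $l=0,1,\ldots$ to its parent at round $iF-\rho_j+l$, starting from the least significant digit. This is possible because its children sent their digits of index $l$ one round earlier, and the carry is known. If $iF-\rho_j\le0$, the partial sum is zero and nothing need be sent. The center knows $\bm{V}_{z,i}$ before round $(i+1)F$.

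\vspace*{5pt}
\noindent\emph{Dissemination.}
Each of the $W=w|\mathcal{Z}|$ bit positions is given an offset $\phi\in\{0,\ldots,F-1\}$. The corresponding bit of $\bm{V}_{z,i}$ travels along a shortest-path tree out of $z$, and agent $j$ forwards it at round $(i+1)F+\phi+h_{zj}$. Provided that the links can carry this traffic, agent $k$ knows $\bm{V}_{z,i}$ by round $(i+2)F+h_{zk}$.

\vspace*{5pt}
\noindent\emph{Decision.}
At round $t$, agent $k$ takes from each center $z$ the word with the largest $i$ such that $(i+2)F+h_{zk}\le t$. It adds these words, multiplies the sum by $K^{-3}$, adds $\gamma$, and decides $+1$ if the result is positive. The contribution of agent $j$ is at most $\rho_j+h_{z(j)k}+3F$ rounds old. Lemma~\ref{lem:quant} in Appendix~\ref{app:quant} then gives
\begin{equation}
T_k\le\sum_{j=1}^Kq_j\big(\rho_j+h_{z(j)k}\big)+3F+2.
\label{eq:master}
\end{equation}

\vspace*{5pt}
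\noindent\emph{Proof of parts $i)$ and $ii)$.}
Reserve $r=\lfloor R/2\rfloor\ge\frac13\log_2K$ bits for each of the two tasks, and set $F=\lceil2^{11}W/r\rceil$. For large $K$ we have $W\le K^2$ and $F\le K^2$. Draw the offsets independently and uniformly. The probability that some agent must forward more than $r$ bits in some round, counted modulo $F$, is at most
\begin{equation}
KF\binom{W}{r+1}F^{-(r+1)}\le KW\Big(\frac{eW}{rF}\Big)^r<K^3\,2^{-9r}\le1.
\end{equation}
Hence there is a fixed choice of offsets for which the dissemination is feasible.

For part $i)$, make every agent a center. Then $\rho_j=0$ and $F=O((K\ln K)/R)$, and the claim follows from~\eqref{eq:master} and $h_{jk}\le d_{jk}+1$.

For part $ii)$, let $\rho=\lceil\sqrt{wK/R}\,\rceil$, and let $\mathcal{Z}$ be a maximal set of agents that are more than $2\rho$ hops apart. By maximality, $\rho_j\le2\rho$. If there are at least two centers, the balls of radius $\rho$ around them are disjoint and contain more than $\rho$ agents each. Thus $|\mathcal{Z}|\le1+K/\rho$ and $F=O(\rho)$. Since the graph is undirected, $\rho_j+h_{z(j)k}\le h_{jk}+4\rho$, and~\eqref{eq:master} gives $T_k\le T_k^\star+O(\rho)$.

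\vspace*{5pt}
\noindent\emph{Proof of part $iii)$.}
Let $H_k\triangleq\sum_jq_jh_{jk}\le T_k^\star+1$, and take a single center $z$ that minimizes $H_z$. Use $r=1$, $F=w$, and distinct offsets. Collection and dissemination use the same tree in opposite directions, so the rate is one. By~\eqref{eq:master}, $T_k\le H_z+h_{zk}+3w+2$. Averaging over $k$ gives
\begin{equation}
\bar T\le2H_z+3w+2\le2(\bar T^\star+1)+3w+2.
\end{equation}
Moreover, $h_{zk}\le\sum_jq_j(h_{zj}+h_{jk})=H_z+H_k$, which gives $T_k\le3H_k+3w+2$.\hfill$\blacksquare$

\section{Traditional Social Learning and Linear Strategies}
\label{sec:linear}
Social learning rules usually exchange real-valued beliefs instead of bits. Under geometric pooling, every log belief ratio is an affine function of the LLRs~\cite{Book}. This suggests a second way of measuring the rate.

\begin{definition}[\textbf{Linear strategy of rate $R$}]
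\label{def:linear}
In the Gaussian problem, a linear strategy follows the timing of Definition~\ref{def:strategy}, but each message consists of $R$ real numbers. These are affine functions of the observations and messages available to the sender, with deterministic coefficients that may vary with the link and the round. The decision rules are arbitrary.\hfill$\square$
\end{definition}

Traditional social learning is a linear strategy of rate one. The definition also allows several beliefs per link, negative or time-varying weights, and unlimited memory.

\begin{theorem}[\textbf{Linear strategies at any signal strength}]
\label{th:linear}
The bounds of Theorems~\ref{th:ach}--\ref{th:two} hold for linear strategies of rate $R$ in the Gaussian problem with any $a>0$. Neither Assumption~\ref{as:range} nor any restriction on $\mathscr{L}^\star$ is needed.
\end{theorem}
\begin{IEEEproof}
Fix the coefficients of a linear strategy. The information of agent $k$ at round $t$ is equivalent to an orthogonal projection $\Pi_{k,t}$ of the vector of all $Kt$ observations. Define $\Delta_{k,t}\in[0,t]$ by $\|\Pi_{k,t}\mathsf{1}\|^2=K(t-\Delta_{k,t})$, where $\mathsf{1}$ is the all-ones vector. With $\Phi$ denoting the standard normal distribution function, the MAP decision has
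\begin{equation}
\frac{p_{k,t}}{p_t^{\mathrm{cen}}}=\frac{\Phi\big(-\sqrt{2\cE(t-\Delta_{k,t})}\,\big)}{\Phi\big(-\sqrt{2\cE t}\,\big)}.
\end{equation}
This ratio increases with $\Delta_{k,t}$, and it tends to $e^{\cE\Delta}$ when $\Delta_{k,t}$ is held at a constant $\Delta$. Hence the best delay for the given coefficients is $\limsup_t\Delta_{k,t}$, which \emph{does not depend on $a$}.

It is therefore enough to prove the converses for the value of $a$ that gives $\mathscr{L}^\star=2$. Their proofs use the rate constraint only through Theorem~\ref{th:cut} in Appendix~\ref{app:cut}, which covers linear strategies.

For achievability, run the schedules of Sec.~\ref{sec:ach} with $\bm{S}_{j,t}$ in place of $K^{-3}\bm{J}_{j,t}$, and with each word sent as one real number, so that $w=1$. Then $\Delta_{k,t}$ is at most the average age of the contributions, and~\eqref{eq:master} holds again.
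\end{IEEEproof}

\section{Illustrative Example}
\label{sec:example}
This section explains informally why the networks of Theorem~\ref{th:conv} are hard. It is not used in the proofs.

Label a group of senders and a group of receivers by the polynomials of degree less than $2r$ over the field $\mathbb{F}_Q$. Between the two groups, place one link for each of the $Q^2$ points of the plane $\mathbb{F}_Q^2$. Connect every agent, through paths of length $L$, to the points on the graph of its polynomial. A sender $f$ then reaches a receiver $g$ in about $2L$ rounds if the two graphs meet, and in about $4L$ rounds otherwise.

To attain its limit, receiver $g$ needs the recent LLRs of the senders whose graphs meet its own, \emph{each counted once}. Every middle link can cheaply carry the sum over the senders through its point. Adding these sums, however, counts $f$ as many times as $f-g$ has roots. Inclusion--exclusion repairs the count, but its terms of order $i$ are indexed by sets of $i$ points, and there are about $Q^{2i}/i!$ of them. The terms of order $r$ still carry a constant fraction of the signal energy, and they are as numerous as the senders, up to a constant factor. Appendix~\ref{app:cut} shows that no code can convey this fraction through a narrow cut, which costs a delay proportional to $L$.

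The example also explains the two laws. With $N$ senders, the cut is overloaded during $L$ rounds when $RL$ is somewhat smaller than $N$. In an undirected network each sender needs its own long paths, because shared paths would create shortcuts. This makes $K$ about $NL$, and $L$ about $\sqrt{K/R}$. In a directed network, a single long return path serves all agents, so $N$ can be about $K$, and $L$ about $K/R$.

\section{Conclusion and Future Work}
The learning delay of a decentralized system has two sources. The first is propagation, which was quantified in~\cite{Limit}. The second is the communication needed to count each observation exactly once. We have shown that, in the worst case, the second adds $\sqrt{K/R}$ rounds over undirected networks and $K/R$ rounds over directed networks, up to subpolynomial factors. At subpolynomial rates, its worst-case effect over undirected networks is to double the average delay, and a one-bit strategy over a single tree is minimax optimal to leading order.

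Several questions remain. The factors $K^{o(1)}$ in Corollary~\ref{cor:law} are not determined, and its upper bounds do not cover $R<\log_2K$. If the delay ratio must be guaranteed for each agent instead of on average, our results place the best constant between two and three. Finally, the converse for nonlinear strategies requires $\mathscr{L}^\star\le K^c$. We do not know whether nonlinear coding can beat the law when the signal strength of each agent stays fixed as the network grows. By Theorem~\ref{th:linear}, linear strategies cannot.

\appendices

\section{Error Asymptotics of Quantized Sums}
\label{app:quant}
We use a consequence of Stone's local limit theorem~\cite{Stone}. Let $\bm{Z}_m$ be a sum of $m$ independent, identically distributed, nonlattice variables with zero mean and variance $\sigma^2\in(0,\infty)$. For each $h>0$, that theorem gives
\begin{equation}
\limsup_{m\to\infty}\sqrt m\,\sup_x\Prob[x-h<\bm{Z}_m\le x]\le\frac{h}{\sigma\sqrt{2\pi}}.
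\end{equation}
Splitting $(-\infty,x]$ into intervals of length $h$ and letting $h\to0$, we obtain, for every $\alpha>0$,
\begin{equation}
\limsup_{m\to\infty}\sqrt m\,\sup_x\E\big[e^{\alpha(\bm{Z}_m-x)}\,\I_{\bm{Z}_m\le x}\big]\le\frac{1}{\alpha\sigma\sqrt{2\pi}}.
\label{eq:stone}
\end{equation}

\begin{lemma}[\textbf{Quantization costs at most two rounds}]
\label{lem:quant}
Let $K\ge2$, let Assumptions~\ref{as:like} and~\ref{as:range} hold, and fix nonnegative integers $\Delta_1,\ldots,\Delta_K$. Suppose that, at each round $t$, agent $k$ decides $+1$ if and only if $\gamma+K^{-3}\sum_j\bm{J}_{j,t_j}>0$, where the $t_j\in[t-\Delta_j,t]$ are deterministic. Then $T_k\le\sum_jq_j\Delta_j+2$.
\end{lemma}
\begin{IEEEproof}
Let $t$ be large, and let $\bm{S}=\sum_j\bm{S}_{j,t_j}$. The backlog $\bm{b}_{j,\tau}\triangleq K^{-3}\big|\lfloor K^3\bm{S}_{j,\tau}\rfloor-\bm{J}_{j,\tau}\big|$ starts at zero. By~\eqref{eq:slew}, it satisfies
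\begin{equation}
\bm{b}_{j,\tau}\le\max\big\{0,\ \bm{b}_{j,\tau-1}+|\bm{\lambda}_{j,\tau}|-3K^2\big\}.
\end{equation}
Iterating this relation and adding the rounding errors gives $|K^{-3}\sum_j\bm{J}_{j,t_j}-\bm{S}|\le\bm{Y}$, where
\begin{equation}
\bm{Y}\triangleq K^{-2}+\sum_{j=1}^K\max_{0\le m\le t_j}\bm{W}_{j,m},\qquad
\bm{W}_{j,m}\triangleq\sum_{\tau=t_j-m+1}^{t_j}\big(|\bm{\lambda}_{j,\tau}|-3K^2\big).
\end{equation}

Let $\tilde\Prob$ be the tilted measure, under which the observations are independent and the pdf $\ell_j(\cdot|+1)$ is multiplied by $e^{s_0\lambda_j-\Lambda_j(s_0)}$. Under $\tilde\Prob$, the variable $\sum_j\bm{\lambda}_{j,\tau}$ has a pdf, zero mean, and variance $\sigma^2=\Lambda''(s_0)$. With $\alpha=|s_0|$, a change of measure gives
\begin{equation}
\Prob_+[\textnormal{error}]\le e^{-t\cE+\sum_j\Delta_j\cE_j}\;\tilde\E\big[e^{\alpha\bm{S}}\,\I_{\bm{S}\le\bm{Y}-\gamma}\big].
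\label{eq:tilt}
\end{equation}
By Assumption~\ref{as:range}, $\tilde\E\,e^{|\bm{\lambda}_{j,\tau}|-3K^2}\le2e^{-2K^2}\le y\triangleq K^{-3}/2$. Hence $\tilde\E\,e^{\bm{W}_{j,m}}\le y^m$. Bounding each maximum of exponentials by their sum, we get
\begin{equation}
\tilde\E\,e^{\bm{Y}}\le e^{K^{-2}}(1-y)^{-K}\le e^{2K^{-2}}\le e^{2\cE}.
\label{eq:Ymoment}
\end{equation}

Let $\bm{Y}'\le\bm{Y}$ be obtained by restricting the maxima to $m\le m_t\triangleq\lfloor\sqrt t\rfloor$. Markov's inequality gives $\tilde\Prob[\bm{Y}\ne\bm{Y}']\le K2^{-m_t}$. By H\"older's inequality, this event contributes at most
\begin{equation}
e^{-\alpha\gamma}\big(\tilde\E\,e^{\bm{Y}}\big)^{\alpha}\big(K2^{-m_t}\big)^{1-\alpha}=o(t^{-1/2})
\end{equation}
to the expectation in~\eqref{eq:tilt}. Next, write $\bm{S}=\bm{Z}+\bm{S}'$, where $\bm{Z}$ is the sum of all LLRs up to round $t-m_t-\max_j\Delta_j$. Then $\bm{Z}$ is independent of $(\bm{S}',\bm{Y}')$. Conditioning on this pair and using~\eqref{eq:stone} and~\eqref{eq:Ymoment},
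\begin{equation}
\tilde\E\big[e^{\alpha\bm{S}}\,\I_{\bm{S}\le\bm{Y}'-\gamma}\big]\le(1+o(1))\,\frac{e^{-\alpha\gamma}\,e^{2\cE}}{\alpha\sigma\sqrt{2\pi t}}.
\end{equation}
By~\cite[Thm.~1]{Limit}, the centralized error probability under $+1$ is $(1+o(1))\,e^{-\alpha\gamma-t\cE}/(\alpha\sigma\sqrt{2\pi t})$. The ratio of the two error probabilities under $+1$ thus has limit superior at most $\exp(\sum_j\Delta_j\cE_j+2\cE)$.

Under $-1$, the same proof applies with the same tilted measure, after replacing $(\bm{S},\gamma,\alpha)$ by $(-\bm{S},-\gamma,1-\alpha)$. Averaging over the prior completes the proof.
\end{IEEEproof}

\section{A Converse for Many Receivers Behind a Cut}
\label{app:cut}
The first lemma states that a short description of a Gaussian vector is insensitive to most shifts from a well-spread family. Bounds of this kind are familiar in communication-constrained estimation~\cite{Shamir,Barnes}; we prove the version that we need. All norms are Euclidean.

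\begin{lemma}[\textbf{Hidden shifts}]
\label{lem:hide}
Let $\bm{x}$ be a Gaussian vector with identity covariance and any mean. Let $z_1,\ldots,z_N$ satisfy
\begin{equation}
\|z_k\|^2\le V,\qquad\frac1N\sum_{k=1}^N\langle z_k,y\rangle^2\le\beta\|y\|^2\quad\textnormal{for all }y.
\end{equation}
Let $M$ be either a measurable map with at most $2^B$ values or an affine map into $\mathbb{R}^B$. If $\delta_k$ is the total variation distance between the laws of $M(\bm{x})$ and $M(\bm{x}+z_k)$, then
\begin{equation}
\frac1N\sum_{k=1}^N\delta_k\le e^{V/2}\,(2B\beta)^{1/4}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may assume that the mean is zero. Consider first a map with finitely many values. The likelihood ratio of the $k$th shift is $\xi_k(x)=\exp(\langle z_k,x\rangle-\|z_k\|^2/2)$. For a suitable set $\mathcal{M}_k$ of values,
\begin{equation}
\delta_k=\E\big[\I_{M(\bm{x})\in\mathcal{M}_k}\,(\xi_k(\bm{x})-1)\big].
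\end{equation}
For $A>0$, let $\psi_k=\min\{\xi_k,A\}$. Since $\E\psi_k\le1$ and $\xi_k-\psi_k\le\xi_k^2/(4A)$, we have $\xi_k-1\le\psi_k-\E\psi_k+\xi_k^2/(4A)$. Also, $\E\xi_k^2\le e^V$. Therefore,
\begin{equation}
\frac1N\sum_{k=1}^N\delta_k\le\E\max_mF_m(\bm{x})+\frac{e^V}{4A},\qquad
F_m(x)\triangleq\frac1N\sum_{k:\,m\in\mathcal{M}_k}\big(\psi_k(x)-\E\psi_k\big),
\end{equation}
where $m$ ranges over the values of $M$. Each $F_m(\bm{x})$ has zero mean, and
\begin{equation}
|F_m(x)-F_m(x')|\le\frac AN\sum_{k=1}^N|\langle z_k,x-x'\rangle|\le A\sqrt\beta\,\|x-x'\|.
\end{equation}
Gaussian concentration~\cite[Thm.~5.5]{BLM} gives $\E\,e^{sF_m(\bm{x})}\le e^{s^2A^2\beta/2}$ for all $s$. The expected maximum of $2^B$ such variables is at most $A\sqrt{2B\beta\ln2}$~\cite[Sec.~2.5]{BLM}. Minimizing $A\sqrt{2B\beta}+e^V/(4A)$ over $A$ proves the claim.

If $M$ is affine, it is equivalent to an orthogonal projection $\Pi$ of rank at most $B$, and $\delta_k\le\|\Pi z_k\|$. The average of $\|\Pi z_k\|^2$ is at most $B\beta$. The average of $\delta_k$ is thus at most $\min\{1,\sqrt{B\beta}\}\le(B\beta)^{1/4}$.
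\end{IEEEproof}

We now turn hidden shifts into learning delay. The observations of the last $n$ rounds form the \emph{window}. We index them by the agent $j$ and by the age $u\in\{0,\ldots,n-1\}$, so that $(j,u)$ refers to $\bm{x}_{j,t-u}$. The decision of agent $k$ depends only on the entries with $u\ge d_{jk}$.

\begin{theorem}[\textbf{Cut bound}]
\label{th:cut}
Consider the Gaussian problem. Let $\cC\subset\cK$ be entered by $b$ links, let $\emptyset\ne\cS\subseteq\cC$, and let the integer $n$ exceed all distances. For $k\in\cS$, let $v_k=[v_k(j,u)]\in\mathbb{R}^{Kn}$ vanish for $j\in\cC$, and suppose that
\begin{equation}
\|v_k\|^2\le\nu Kn,\qquad\frac1{|\cS|}\sum_{k\in\cS}\langle v_k,y\rangle^2\le\varrho Kn\|y\|^2\quad\textnormal{for all }y.
\label{eq:frame}
\end{equation}
Define
\begin{equation}
G_k\triangleq\frac1K\sum_{j=1}^K\sum_{u=d_{jk}}^{n-1}\big(2v_k(j,u)-v_k^2(j,u)\big),\qquad
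\kappa\triangleq n\cE,\qquad
\delta\triangleq e^{\kappa\nu}(4\kappa\,bRn\varrho)^{1/4}.
\end{equation}
Then every strategy of rate $R$, in the sense of Definition~\ref{def:strategy} or Definition~\ref{def:linear}, satisfies
\begin{equation}
\frac1{|\cS|}\sum_{k\in\cS}(T_k-T_k^\star)\ge\frac1{|\cS|}\sum_{k\in\cS}G_k-\frac{2n\,e^{\kappa}\sqrt\delta}{\kappa}.
\label{eq:cut}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $G_k\le n$, the claim follows from~\eqref{eq:limit} when $\delta\ge1$. It also does when $\delta=0$, because then all $v_k$ vanish. Assume that $0<\delta<1$, and fix $t>n$. By the \emph{past} we mean the seed and all observations up to round $t-n$. Let $\bm{e}_k^\theta$ be the error probability of agent $k$ at round $t$, given the past and the hypothesis $\theta$.

\emph{Step 1: Weakening the signal.}
Fix the past and the window observations of the agents in $\cC$. The decisions of all agents in $\cC$ are then functions of the messages that enter $\cC$ during the window. These messages are a function of the remaining window observations, and they consist of $B=bRn$ bits, or of $B$ affine functions in the linear case. Apply Lemma~\ref{lem:hide} with $z_k=-\theta av_k$. Since $a^2Kn=2\kappa$, we can take $V=2\kappa\nu$ and $\beta=2\kappa\varrho$. Averaging over the window observations in $\cC$, which the shifts do not affect, we obtain for every past
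\begin{equation}
\frac1{|\cS|}\sum_{k\in\cS}\big|\bm{e}_k^\theta-\hat{\bm{e}}_k^\theta\big|\le\delta.
\label{eq:swap}
\end{equation}
Here $\hat{\bm{e}}_k^\theta$ is the conditional probability that agent $k$ decides $-\theta$ when the window has mean $\theta a(\mathsf{1}-v_k)$ instead of $\theta a\mathsf{1}$.

The decision of agent $k$ ignores the entries with $u<d_{jk}$. Hence $\hat{\bm{e}}_k^\theta$ is unchanged if the mean is replaced by $\theta m_k$, where
\begin{equation}
m_k(j,u)\triangleq a\big(1-v_k(j,u)\big)\I_{u\ge d_{jk}},\qquad
\frac{\|m_k\|^2}2=\cE\,(n-T_k^\star-G_k).
\label{eq:energy}
\end{equation}

\emph{Step 2: Testing the weakened signal.}
Let $\varphi_m$ be the Gaussian pdf with mean $m$ and identity covariance. Given the past, $\hat{\bm{e}}_k^+$ and $\hat{\bm{e}}_k^-$ are the two error probabilities of one test between $\varphi_{m_k}$ and $\varphi_{-m_k}$. Thus, for every real $z$,
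\begin{equation}
e^z\hat{\bm{e}}_k^++e^{-z}\hat{\bm{e}}_k^-\ge r_k(z)\triangleq\int\min\big\{e^z\varphi_{m_k}(x),\,e^{-z}\varphi_{-m_k}(x)\big\}\,dx.
\label{eq:test}
\end{equation}
Clearly $r_k(z)\le e^{-|z|}$. For positive $p$ and $p'$ we have $\int_{\mathbb{R}}\min\{e^zp,e^{-z}p'\}\,dz=2\sqrt{pp'}$. Therefore,
\begin{equation}
\int_{\mathbb{R}}r_k(z)\,dz=2\int\sqrt{\varphi_{m_k}(x)\varphi_{-m_k}(x)}\,dx=2e^{-\|m_k\|^2/2}.
\label{eq:bhatt}
\end{equation}

\emph{Step 3: Averaging over the past.}
Let $\tilde\E$ denote expectation when the past observations are standard Gaussian, and let $\bm{z}$ be $a$ times their sum. Under this measure, $\bm{z}$ is Gaussian with zero mean and variance $2\cE(t-n)$. A change of measure gives
\begin{equation}
p_{k,t}=\frac12\,e^{-(t-n)\cE}\,\tilde\E\big[e^{\bm{z}}\bm{e}_k^++e^{-\bm{z}}\bm{e}_k^-\big],
\qquad\textnormal{while}\qquad
p_t^{\mathrm{cen}}=(1+o(1))\frac{e^{-t\cE}}{\sqrt{4\pi\cE t}}.
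\end{equation}
Fix $A>0$ and $\cS'\subseteq\cS$. Sum over $k\in\cS'$, and discard the nonnegative contribution of $|\bm{z}|>A$. On $[-A,A]$, the pdf of $\bm{z}$ multiplied by $\sqrt{4\pi\cE t}$ tends uniformly to one. Using~\eqref{eq:swap}, \eqref{eq:test}, and then~\eqref{eq:bhatt}, we find
\begin{align}
\sum_{k\in\cS'}\mathscr{L}_k
&\ge\frac{e^\kappa}2\int_{-A}^A\Big(\sum_{k\in\cS'}r_k(z)-(e^z+e^{-z})|\cS|\delta\Big)dz\nonumber\\
&\ge e^\kappa\sum_{k\in\cS'}e^{-\|m_k\|^2/2}-e^\kappa|\cS|\big(e^{-A}+e^A\delta\big).
\end{align}
Choose $e^{-A}=\sqrt\delta$ and $\cS'=\{k\in\cS:T_k<T_k^\star+G_k\}$. By~\eqref{eq:energy},
\begin{equation}
\sum_{k\in\cS'}\Big(e^{\cE(T_k^\star+G_k)}-e^{\cE T_k}\Big)\le2e^\kappa|\cS|\sqrt\delta.
\end{equation}
Since $T_k\ge0$, each term on the left is at least $\cE(T_k^\star+G_k-T_k)$. For the agents in $\cS\setminus\cS'$ the latter quantity is nonpositive. Dividing by $\cE|\cS|$ gives~\eqref{eq:cut}.
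\end{IEEEproof}

\section{Construction of the Hard Networks}
\label{app:net}

\begin{definition}[\textbf{Design}]
\label{def:design}
A design consists of a finite abelian group $\Gamma$ of \emph{labels}, a set $A_f$ of $D\ge1$ \emph{hubs} for each $f\in\Gamma$, a subset $\Omega\subseteq\Gamma$, and a function $\eta:\Gamma\to\mathbb{R}$. We require that
\begin{equation}
A_f\cap A_g\ne\emptyset\iff f-g\in\Omega,
\end{equation}
and that, for any $f$ and $g$, some set $A_{f'}$ meets both $A_f$ and $A_g$. The set of all hubs is $\cH=\bigcup_fA_f$. With expectations taken over a uniform label, and with $\chi$ ranging over the characters of $\Gamma$, we define
\begin{equation}
\nu\triangleq\E\,\eta^2,\qquad\varrho\triangleq\max_\chi\big|\E[\eta\,\chi]\big|^2,\qquad\gain\triangleq\E\big[(2\eta-\eta^2)\,\I_\Omega\big].
\end{equation}
We call $\gain$ the \emph{gain} of the design.\hfill$\square$
\end{definition}

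Observe that
\begin{equation}
\gain=\Prob[\Omega]-\E\big[(1-\eta)^2\,\I_\Omega\big]\le\Prob[\Omega].
\label{eq:gainid}
\end{equation}

\begin{theorem}[\textbf{From designs to networks}]
\label{th:net}
Fix $\epsilon_0>0$, $\nu_0>0$, and an integer $C\ge2$. There is $c>0$ such that the following holds for all large $K$. Consider a design with $\nu\le\nu_0$ and $\gain\ge0$, and integers $R\ge1$ and $L\ge(\ln K)^2$, such that
\begin{equation}
|\cH|RL\varrho\le K^{-\epsilon_0}.
\label{eq:narrow}
\end{equation}
\begin{itemize}
\item[$i)$] If $D|\Gamma|L\le K^{1-\epsilon_0}$, there is a connected undirected graph with $K$ agents and maximum degree three such that
\begin{equation}
\bar T^\star\le(4-2\gain+o(1))L,\qquad\bar T-\bar T^\star\ge\big(2(1-1/C)\,\gain-o(1)\big)L.
\end{equation}
\item[$ii)$] If $D|\Gamma|+L\le K^{1-\epsilon_0}$, there is a strongly connected directed graph with $K$ agents such that $\bar T-\bar T^\star\ge(\gain/4-o(1))L$.
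\end{itemize}
In both cases $L/5\le\bar T^\star\le7L$. The bounds hold for every strategy of rate $R$ in every Gaussian problem with $2\le\mathscr{L}^\star\le K^c$. The terms $o(1)$ vanish as $K\to\infty$ and depend otherwise only on $\epsilon_0$, $\nu_0$, and $C$.
\end{theorem}
\begin{IEEEproof}
We first isolate the argument common to the two cases, and then build the graphs.

\emph{Common argument.}
Suppose that all distances are smaller than $n\triangleq7L$, and that $\bar T^\star\ge L/5$. Let $\cC$ be entered by at most $C|\cH|$ links. Let $\mathcal{A}\subseteq\cK\setminus\cC$ be a set of senders and $\cS\subseteq\cC$ a set of receivers. Each of these agents $j$ has a label $f_j$, and within each of the two sets all labels occur equally often. Suppose finally that, for integers $0\le L_1<L_2\le n$ and all $j\in\mathcal{A}$ and $k\in\cS$,
\begin{equation}
d_{jk}\le L_1\ \textnormal{ if }f_j-f_k\in\Omega,\qquad d_{jk}\ge L_2\ \textnormal{ otherwise.}
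\label{eq:gap}
\end{equation}
Set $v_k(j,u)=\eta(f_j-f_k)$ for $j\in\mathcal{A}$ and $L_1\le u<L_2$, and set the other entries to zero. There are $N=|\mathcal{A}|(L_2-L_1)\le Kn$ entries of the first kind. We have $\|v_k\|^2=N\nu$ and, by~\eqref{eq:gap}, $G_k=N\gain/K$.

Given $y$, let $Y(f)$ be the sum of $y(j,u)$ over the $N/|\Gamma|$ entries of the first kind with $f_j=f$. The matrix $[\eta(f-g)]$ is diagonalized by the characters, so its operator norm is $|\Gamma|\sqrt\varrho$. Hence
\begin{equation}
\frac1{|\cS|}\sum_{k\in\cS}\langle v_k,y\rangle^2
=\frac1{|\Gamma|}\sum_{g\in\Gamma}\Big(\sum_{f\in\Gamma}\eta(f-g)Y(f)\Big)^2
\le|\Gamma|\varrho\sum_{f\in\Gamma}Y^2(f)\le\varrho N\|y\|^2,
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Thus~\eqref{eq:frame} holds.

Since $\kappa=7L\ln\mathscr{L}^\star/\bar T^\star$, we have $\ln2\le\kappa\le35c\ln K$. By~\eqref{eq:narrow}, the last term in~\eqref{eq:cut} is
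\begin{equation}
O\big(L\,K^{35c(1+\nu_0/2)-\epsilon_0/8}\big),
\end{equation}
which is $o(L)$ for small enough $c$. Applying Theorem~\ref{th:cut}, we conclude that
\begin{equation}
\frac1{|\cS|}\sum_{k\in\cS}(T_k-T_k^\star)\ge\frac{|\mathcal{A}|}{K}(L_2-L_1)\,\gain-o(L).
\label{eq:common}
\end{equation}

\emph{The undirected graph.}
We use binary trees filled level by level. Such a tree with $P\le K$ vertices has at least $P/2$ leaves and diameter at most $2\log_2K$. The graph consists of $C$ blocks, each containing:
\begin{itemize}
\item for every label $f$, a \emph{cluster}, which is a tree of $P$ agents with label $f$;
\item for every hub $y$, a \emph{port}, which is a tree of $2(n_y+C)$ agents, where $n_y=|\{f:y\in A_f\}|$;
\item for every pair with $y\in A_f$, a \emph{spoke}, which is a path of $L$ links from cluster $f$ to port $y$.
\end{itemize}
Any two ports of the same hub in different blocks are joined by one link. Spokes and links between blocks are attached to distinct leaves, so the maximum degree is three.

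Ports and spokes contain $O(D|\Gamma|L)=o(K)$ agents. Take $P$ as large as possible with at most $K$ agents in total. Fewer than $C|\Gamma|$ agents remain, and we use them to enlarge one port. The clusters then contain $(1-o(1))K$ agents. For large $K$ we have $P\ge2D$, so the clusters have enough leaves.

Let $j$ and $k$ be cluster agents. If $f_j-f_k\in\Omega$, they are joined through two spokes, at most four trees, and at most one link between blocks. Thus $d_{jk}\le L_1\triangleq2L+\lceil8\log_2K\rceil$. In all cases, passing through a cluster $f'$ as in Definition~\ref{def:design} gives $d_{jk}\le2L_1+1$. Every agent is within $L+2\log_2K$ hops of a cluster. Since $L\ge(\ln K)^2$, all distances are at most $(6+o(1))L<7L$. By~\eqref{eq:gainid},
\begin{equation}
\bar T^\star\le2L\,\Prob[\Omega]+4L\,(1-\Prob[\Omega])+o(L)\le(4-2\gain+o(1))L.
\end{equation}

Now let the cluster agents $j$ and $k$ lie in different blocks. Every path between them uses at least two whole spokes and a link between blocks, so $d_{jk}\ge2L$. This gives $\bar T^\star\ge(1-o(1))L$. If $f_j-f_k\notin\Omega$, the two clusters have no hub in common, and the path must use at least four whole spokes. Hence $d_{jk}\ge L_2\triangleq4L$.

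Apply~\eqref{eq:common} with $\cC$ equal to one block, which is entered by $(C-1)|\cH|$ links. The receivers are its cluster agents, and the senders are the cluster agents of the other blocks. Then $|\mathcal{A}|/K=1-1/C-o(1)$ and $L_2-L_1=(2-o(1))L$. Summing over the blocks, and using~\eqref{eq:limit} for the agents outside the clusters, proves part $i)$.

\emph{The directed graph.}
Take $P$ senders and $P$ receivers for each label. For each hub $y$, take two agents and a link $y'\to y''$. Whenever $y\in A_f$, link every sender with label $f$ to $y'$, and link $y''$ to every receiver with label $f$. Add a directed \emph{return path} of $L$ agents. Every receiver links to its first agent, and its last agent links to every sender. Take $P$ as large as possible, and link each of the fewer than $2|\Gamma|$ remaining agents in both directions with the last agent of the return path. Since $|\cH|\le D|\Gamma|$, senders and receivers each number $(1/2-o(1))K$.

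The graph is strongly connected, and all distances are at most $2L+O(1)$. The distance from any receiver to any sender is $L$, so $\bar T^\star\ge(1/4-o(1))L$. From a sender $j$ to a receiver $k$ there is a path of three hops if $f_j-f_k\in\Omega$. Otherwise, every path uses the whole return path. Thus~\eqref{eq:gap} holds with $L_1=2$ and $L_2=L$.

The set $\cC$ formed by the receivers and the agents $y''$ is entered by $|\cH|$ links. By~\eqref{eq:common}, the average excess delay of the receivers is at least $(\gain/2-o(1))L$. Using~\eqref{eq:limit} for the other agents proves part $ii)$.
\end{IEEEproof}

\section{Two Families of Designs}
\label{app:design}
Let $r\ge2$, and let $Q\ge2r$ be prime. Denote by $\mathcal{P}$ the additive group of polynomials of degree less than $2r$ over $\mathbb{F}_Q$. Let $Z(f)$ be the number of $x\in\mathbb{F}_Q$ with $f(x)=0$. For uniform $f\in\mathcal{P}$, the values at any $2r$ distinct points are independent and uniform. Therefore,
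\begin{equation}
\E\binom Zi=\binom Qi\,Q^{-i},\qquad0\le i\le2r,
\label{eq:moments}
\end{equation}
and the third-order Bonferroni inequality gives
\begin{equation}
\Prob[Z=0]\ge\binom Q2Q^{-2}-\binom Q3Q^{-3}=\frac{Q^2-1}{3Q^2}\ge\frac14.
\label{eq:noroot}
\end{equation}
Likewise, the second-order inequality gives
\begin{equation}
\Prob[Z=0]\le\binom Q2Q^{-2}\le\frac12.
\label{eq:root}
\end{equation}
For $0\le i\le r$, define the normalized Krawtchouk function
\begin{equation}
\phi_i(f)\triangleq\frac1{\sqrt{N_i}}\sum_{\substack{I\subseteq\mathbb{F}_Q\\|I|=i}}\ \prod_{x\in I}\big(Q\,\I_{f(x)=0}-1\big),\qquad N_i\triangleq\binom Qi(Q-1)^i.
\label{eq:phi}
\end{equation}
Let $\omega$ be a primitive complex $Q$th root of unity. Since $Q\,\I_{f(x)=0}-1=\sum_{c\ne0}\omega^{cf(x)}$, the function $\sqrt{N_i}\,\phi_i$ is the sum of the $N_i$ characters $f\mapsto\omega^{\sum_xc_xf(x)}$ for which exactly $i$ coefficients $c_x$ are nonzero. Two different coefficient vectors with at most $r$ nonzero entries give different characters. Indeed, their difference is supported on at most $2r$ points, at which $f$ can take any values. Consequently:
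\begin{itemize}
\item[(F)] The functions $\phi_0=1,\phi_1,\ldots,\phi_r$ are orthonormal and have disjoint Fourier supports. Every nonzero Fourier coefficient of $\phi_i$ equals $N_i^{-1/2}$.
\end{itemize}

\begin{lemma}[\textbf{Constant gain with very few hubs}]
\label{lem:design1}
For every $r\ge2$ and every prime $Q\ge2r$, there is a design with
\begin{equation}
|\Gamma|=Q^{2r},\qquad|\cH|=Q^2,\qquad D=Q,\qquad\nu\le1,\qquad\varrho\le(2r)^rQ^{-2r},\qquad\gain\ge\frac{r^{-r}}{16}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $\Gamma=\mathcal{P}$, $A_f=\{(x,f(x)):x\in\mathbb{F}_Q\}$, and $\Omega=\{Z\ge1\}$. Given $f$ and $g$, any $f'$ with $f'(0)=f(0)$ and $f'(1)=g(1)$ meets the last requirement of Definition~\ref{def:design}.

Let $\zeta=\E[\phi_r\I_\Omega]$, so that $|\zeta|\le1$. The function $\phi_r$ has zero mean, and on $\{Z=0\}$ it equals $(-1)^r\binom Qr/\sqrt{N_r}$. Using~\eqref{eq:noroot} and $\binom Qr\ge(Q/r)^r$, we get
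\begin{equation}
\zeta^2=\Prob[Z=0]^2\,\frac{\binom Qr}{(Q-1)^r}\ge\frac{r^{-r}}{16}.
\end{equation}
Set $\eta=\zeta\phi_r$. Then $\nu=\zeta^2\le1$ and $\gain\ge2\zeta^2-\zeta^2=\zeta^2$. By (F), $\varrho\le1/N_r\le(2r)^rQ^{-2r}$.
\end{IEEEproof}

\begin{lemma}[\textbf{Gain close to one}]
\label{lem:design2}
For every $\epsilon\in(0,1)$ there are constants $\nu_0$ and $C_0\ge1$ such that, for all large primes $Q$, there is a design with
\begin{equation}
D|\Gamma|\le Q^{C_0},\qquad\nu\le\nu_0,\qquad|\cH|\varrho\le\frac1Q,\qquad\gain\ge1-\epsilon.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose an integer $\mu$ so large that, with $m=\mu^2$,
\begin{equation}
m\,2^{-\mu}\le\frac\epsilon4,\qquad\Big(\frac{\mu}{1+\mu}\Big)^m\le\frac\epsilon4.
\label{eq:mu}
\end{equation}
The parameter $r$ will be fixed in Step 3.

\emph{Step 1: The set system.}
A label is an $m\times\mu$ array $f=[f_{l,s}]$ of polynomials in $\mathcal{P}$. A hub specifies, for each row $l$, a column $s_l$ and a point $(x_l,y_l)\in\mathbb{F}_Q^2$. It belongs to $A_f$ if $f_{l,s_l}(x_l)=y_l$ for all $l$. Thus
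\begin{equation}
|\Gamma|=Q^{2rm\mu},\qquad D=(\mu Q)^m,\qquad|\cH|=(\mu Q^2)^m.
\label{eq:sizes}
\end{equation}
Write $Z_{l,s}=Z(f_{l,s})$. The sets $A_f$ and $A_g$ meet exactly when $f-g$ belongs to
\begin{equation}
\Omega=\{\textnormal{every row of }[Z_{l,s}]\textnormal{ has a nonzero entry}\}.
\label{eq:Omega}
\end{equation}
An array that agrees entrywise with $f$ at $x=0$ and with $g$ at $x=1$ meets the last requirement of Definition~\ref{def:design}. The variables $Z_{l,s}$ are independent, so~\eqref{eq:root} and~\eqref{eq:mu} give $\Prob[\Omega]\ge1-\epsilon/4$.

\emph{Step 2: A Poisson approximation problem.}
In this step only, let the $Z_{l,s}$ be independent Poisson variables with unit mean, and define $\Omega$ by~\eqref{eq:Omega}. Let $\mathsf{C}_i$ be the orthonormal Charlier polynomials~\cite{Szego}, given by
\begin{equation}
\sum_{i\ge0}\mathsf{C}_i(z)\frac{y^i}{\sqrt{i!}}=(1+y)^ze^{-y}.
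\label{eq:charlier}
\end{equation}
For an array $\mathsf{i}=[i_{l,s}]$ of nonnegative integers with sum $|\mathsf{i}|$, let $\mathsf{C}_{\mathsf{i}}=\prod_{l,s}\mathsf{C}_{i_{l,s}}(Z_{l,s})$. These products form an orthonormal basis of $L^2$. They are complete because the Poisson law has finite exponential moments.

We approximate the constant $1$ on $\Omega$ using only degrees larger than $m$. Within the space of square-integrable functions that vanish outside $\Omega$, let $\mathcal{U}$ be the closed span of $\{\mathsf{C}_{\mathsf{i}}\I_\Omega:|\mathsf{i}|>m\}$, and let $\mathcal{U}^\perp$ be its orthogonal complement. A function in $\mathcal{U}^\perp$ is orthogonal to every $\mathsf{C}_{\mathsf{i}}$ with $|\mathsf{i}|>m$. It is therefore a polynomial of degree at most $m$.

This polynomial vanishes outside $\Omega$. After setting the variables of any one row to zero, it vanishes at all nonnegative integer points, and hence identically. Every one of its monomials thus contains a variable from each of the $m$ rows. It follows that
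\begin{equation}
\mathcal{U}^\perp=\mathrm{span}\Big\{\prod_{l=1}^mZ_{l,s_l}:\ 1\le s_1,\ldots,s_m\le\mu\Big\},
\end{equation}
the reverse inclusion being immediate.

For one row, $\E Z_{l,s}=1$ and $\E[Z_{l,s}\sum_{s'}Z_{l,s'}]=1+\mu$. The projection of $1$ onto the span of $Z_{l,1},\ldots,Z_{l,\mu}$ is thus $\sum_sZ_{l,s}/(1+\mu)$, and its squared norm is $\mu/(1+\mu)$. The rows are independent, so the projection of $1$ onto $\mathcal{U}^\perp$ is the product of these projections. It is also the projection of $\I_\Omega$, since the functions in $\mathcal{U}^\perp$ vanish outside $\Omega$. By~\eqref{eq:mu}, the squared distance from $\I_\Omega$ to $\mathcal{U}$ is at most $\epsilon/4$. Hence there are \emph{finitely many} real coefficients $c_{\mathsf{i}}$, all with $|\mathsf{i}|>m$, such that
\begin{equation}
\E\Big[\Big(1-\sum_{\mathsf{i}}c_{\mathsf{i}}\mathsf{C}_{\mathsf{i}}\Big)^2\,\I_\Omega\Big]\le\frac\epsilon2.
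\label{eq:poisson}
\end{equation}
These coefficients depend only on $\epsilon$.

\emph{Step 3: Returning to the finite field.}
For $r$ at least as large as every index that occurs, define
\begin{equation}
\eta(f)\triangleq\sum_{\mathsf{i}}c_{\mathsf{i}}\prod_{l,s}\phi_{i_{l,s}}(f_{l,s}).
\end{equation}
By~\eqref{eq:phi}, $\sqrt{N_i}\,\phi_i$ is the coefficient of $y^i$ in $(1+(Q-1)y)^Z(1-y)^{Q-Z}$. Thus $\phi_i$ is a polynomial of degree at most $i$ in $Z$, with coefficients that do not depend on $r$. Replace $y$ by $y/Q$, note that $N_i/Q^{2i}\to1/i!$, and compare with~\eqref{eq:charlier}. This shows that the coefficients of $\phi_i$ converge to those of $\mathsf{C}_i$ as $Q\to\infty$.

Let now $r\to\infty$, with $Q\ge2r$ arbitrary. By~\eqref{eq:moments}, every moment of $Z$ converges to the corresponding moment of the unit-mean Poisson law. Hence $Z$ converges in distribution to that law, and each of its powers is uniformly integrable along the limit. It follows that $\E[(1-\eta)^2\I_\Omega]$ converges to the left-hand side of~\eqref{eq:poisson}. We can therefore fix $r$ such that this expectation is at most $3\epsilon/4$ for all primes $Q\ge2r$. By~\eqref{eq:gainid} and Step 1, $\gain\ge1-\epsilon$.

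Finally, (F) shows that the products in $\eta$ are orthonormal and have disjoint Fourier supports. Thus $\nu=\sum_{\mathsf{i}}c_{\mathsf{i}}^2\triangleq\nu_0$ and, since $|\mathsf{i}|\ge m+1$,
\begin{equation}
\varrho=\max_{\mathsf{i}}\frac{c_{\mathsf{i}}^2}{\prod_{l,s}N_{i_{l,s}}}=O\big(Q^{-2m-2}\big).
\end{equation}
By~\eqref{eq:sizes}, $|\cH|\varrho=O(Q^{-2})$, which is at most $1/Q$ for large $Q$. Likewise, $D|\Gamma|\le Q^{C_0}$ for large $Q$, with $C_0=2rm\mu+m+1$.
\end{IEEEproof}

\end{document}
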